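\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{geometry}

\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\K}{\mathbb K}
\newcommand{\m}{\mathfrak m}
\newcommand{\Fitt}{\operatorname{Fitt}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}

\title[Minimum distance and the Fitting module]{A linear algebra proof of the Fitting module formula for the minimum distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{minimum distance, Fitting module, $\alpha$-invariant, products of linear forms}

\begin{abstract}
Garrousian and Toh\v{a}neanu proved that a nonzero linear code $\C$ over any field has minimum distance $\alpha(\m\Fitt(\C))-1$, where $\Fitt(\C)$ is its Fitting module. We give a short proof that starts from the definitions and uses only linear algebra. The theorem on products of linear forms behind the original proof is not needed, and follows as a corollary.
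\end{abstract}
\maketitle

\section{Introduction}

Let $\K$ be a field and let $G$ be a $k\times n$ matrix over $\K$ of rank $k\geq1$. Zero columns and proportional columns are allowed. The row space $\C=\{vG: v\in\K^k\}$ is a \emph{linear code}, and its elements are \emph{codewords}. The \emph{support} of a codeword is the set of positions where it is nonzero, and its \emph{weight} is the size of that set. If $d$ is the least weight of a nonzero codeword, then $d$ is the \emph{minimum distance} and $\C$ is an $[n,k,d]$-linear code.

The columns of $G$ define linear forms $\ell_1,\ldots,\ell_n$ in $R=\K[x_1,\ldots,x_k]$, so that
\[
vG=(\ell_1(v),\ldots,\ell_n(v)).
\]
Write $\m=\langle x_1,\ldots,x_k\rangle$. For $J\subseteq[n]=\{1,\ldots,n\}$ and $a\geq0$, put
\[
\ell_J=\prod_{i\in J}\ell_i,\qquad I_a=\langle \ell_J : |J|=a\rangle .
\]
Thus $R=I_0\supseteq I_1\supseteq\cdots\supseteq I_{n+1}=0$. De Boer and Pellikaan \cite{DePe} recovered $d$ from the zero sets of these ideals. Toh\v{a}neanu \cite[Theorem 3.1]{To1} then proved the sharper statement
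\begin{equation}\label{eq:powers}
I_a=\m^a\quad\text{for }1\leq a\leq d.
\end{equation}

For a nonzero finitely generated graded $R$-module $N$, the \emph{$\alpha$-invariant} $\alpha(N)$ is the least degree in which $N$ is nonzero. Garrousian and Toh\v{a}neanu assembled the quotients $I_a/I_{a+1}$ into a graded module $\Fitt(\C)$. Their main theorem \cite[Theorem 2.1]{GaTo} is the formula
\[
d=\alpha(\m\Fitt(\C))-1.
\]
In Section 2 we prove this formula in the same generality, and deduce \eqref{eq:powers} afterwards. Section 3, which the proof does not use, extends the formula to subcodes and treats a related construction for binary codes.

\medskip

The only earlier proof of the formula that we know is the one in \cite{GaTo}. It has two inputs. The first is \eqref{eq:powers}. The second is that the saturation of $I_{d+1}$ has codimension $k-1$, which comes from \cite[Lemma 2.1 or 2.2]{To1}. (We quote \cite{To1} through \cite{GaTo} and \cite{To2}, and have not seen its proofs.)

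There are other routes to the first input. Berget \cite[Theorem 5.1]{Be} obtains it by expressing the Hilbert series of the span of the $\ell_J$ through the Tutte polynomial. Over $\mathbb C$ it follows from the description of that span as an inverse system, which Ardila and Postnikov \cite[Proposition 4.5(1)]{ArPo} prove by deletion and contraction. It is also contained in the primary decomposition of $I_a$ given, in characteristic zero, by Burity, Toh\v{a}neanu and Xie \cite[Theorem 2.2]{BuToXi}.

Our proof uses neither input. It examines the generators of $\m\Fitt(\C)$ one at a time, so the ideals $I_a$ never have to be identified. There is no induction, Hilbert series, saturation or dimension theory. The one outside fact is that linear forms on $\K^k$ whose only common zero is the origin span all linear forms.

\medskip

The two devices in the proof are old. One is to multiply $\ell_J$ by a linear form expanded in the $\ell_i$ with $i\notin J$. This is familiar from box spline theory (see \cite{BoHoRi}) and occurs in the proof of \cite[Lemma 6.2]{Be}. In \cite[Remark 4.1]{To2} it shows that certain $I_a$ are not saturated, and it is traced there to the proof of \cite[Proposition 2.4]{To1}. The other is to evaluate the products at a codeword, as in \cite{DePe}. Our contribution is the observation that these two steps alone prove the whole formula.

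\section{The Fitting module and the minimum distance}

We recall the construction in \cite{GaTo}. Let $M$ be the cokernel of the $n\times n$ diagonal matrix with entries $\ell_1,\ldots,\ell_n$. The Fitting ideal $\Fitt_{n-a}(M)$ is generated by the $a\times a$ minors of this matrix, so it equals $I_a$. The \emph{Fitting module} of $\C$ is the sum of the successive quotients,
\[
\Fitt(\C)=\bigoplus_{a=0}^{n} I_a/I_{a+1},
\]
each graded by the degree of polynomials. Let $e_J$ be the class of $\ell_J$ in the summand $I_{|J|}/I_{|J|+1}$. The $e_J$ generate $\Fitt(\C)$ as an $R$-module, and $e_J$ is homogeneous of degree $|J|$.

\begin{thm}[{\cite[Theorem 2.1]{GaTo}}]\label{thm:main}
For every $[n,k,d]$-linear code $\C$ with $k\geq1$, over any field,
\[
\alpha(\m\Fitt(\C))=d+1.
\]
\end{thm}

\begin{proof}
The module $\m\Fitt(\C)$ is generated by the elements $x_je_J$, of degree $|J|+1$. It suffices to show that those with $|J|<d$ are zero, and that one with $|J|=d$ is not.

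Let $|J|<d$. If $\ell_i(v)=0$ for all $i\notin J$, then $vG$ has weight less than $d$, so $vG=0$ and $v=0$. Hence the $\ell_i$ with $i\notin J$ span all linear forms. Each of them kills $e_J$, because $\ell_i\ell_J=\ell_{J\cup\{i\}}\in I_{|J|+1}$. Therefore $x_je_J=0$ for every $j$.

Now let $J$ be the support of a codeword $vG$ of weight $d$, and choose $j$ with $v_j\neq0$. Only $d$ of the $\ell_i$ are nonzero at $v$, so every element of $I_{d+1}$ vanishes at $v$. The polynomial $x_j\ell_J$ does not vanish at $v$. Therefore $x_je_J\neq0$.
\end{proof}

We can now recover \eqref{eq:powers}, together with its converse.

\begin{cor}[{\cite[Theorem 3.1]{To1}, \cite[Theorem 5.1]{Be}}]\label{cor:powers}
For $\C$ as above and $a\geq0$, one has $I_a=\m^a$ if and only if $a\leq d$.
\end{cor}

\begin{proof}
The vanishing of $x_je_J$ for $|J|<d$ says that $\m I_b\subseteq I_{b+1}$ for $b<d$. Starting from $I_0=R$, we get $\m^a\subseteq I_a\subseteq\m^a$ for $a\leq d$. If $a>d$, take $v$ and $j$ as at the end of the preceding proof. Then $I_a$ vanishes at $v$, while $x_j^a\in\m^a$ does not.
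\end{proof}

\section{Further consequences}

\subsection{Subcodes}

Because the proof of Theorem \ref{thm:main} does not pass through \eqref{eq:powers}, it also works in degrees where $I_a\neq\m^a$. The theorem is the case $U=0$, $t=1$ of the following statement.

\begin{prop}\label{prop:subcode}
Let $U\subsetneq\K^k$ be a subspace, let $\D=\{uG:u\in U\}$, and let $\mathfrak p\subset R$ be the ideal generated by the linear forms vanishing on $U$. If $\delta$ is the least weight of a codeword of $\C$ outside $\D$, then for every $t\geq1$,
\[
\alpha(\mathfrak p^t\Fitt(\C))=\delta+t.
\]
\end{prop}

\begin{proof}
If $|J|<\delta$, every common zero of the $\ell_i$ with $i\notin J$ lies in $U$. Their span therefore contains every linear form vanishing on $U$, and so $\mathfrak p e_J=0$. Thus $\mathfrak p^t\Fitt(\C)$ is generated in degrees at least $\delta+t$.

Let $J$ be the support of a codeword $vG\notin\D$ of weight $\delta$. Since $v\notin U$, some linear form $\lambda\in\mathfrak p$ has $\lambda(v)\neq0$. Then $I_{\delta+1}$ vanishes at $v$ and $\lambda^t\ell_J$ does not. So $\lambda^te_J$ is a nonzero element of degree $\delta+t$.
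\end{proof}

\subsection{Binary codes}

Let $\K=\mathbb F_2$. In this case \cite[Section 3.2]{GaTo} attaches a second graded module to $\C$, which can also be handled by evaluation at codewords. Put
\[
\mathbb S=\mathbb F_2[y_1,\ldots,y_n]/\langle y_1^2-y_1,\ldots,y_n^2-y_n\rangle .
\]
Let $A$ be the quotient of $\mathbb S$ by the ideal generated by all $\sum c_iy_i$ with $c_i\in\mathbb F_2$ and $\sum c_i\ell_i=0$. Let $\mathfrak b_a\subseteq A$ be the ideal generated by the products of $a$ distinct variables, so that $\mathfrak b_0=A$ and $\mathfrak b_{n+1}=0$.

\begin{prop}\label{prop:binary}
For a nonzero binary linear code $\C$, the dimension of $\mathfrak b_a/\mathfrak b_{a+1}$ over $\mathbb F_2$ is the number of codewords of weight $a$. In particular, $d$ is the least $a>0$ for which this quotient is nonzero.
\end{prop}

\begin{proof}
The ring $\mathbb S$ consists of all functions $\mathbb F_2^n\to\mathbb F_2$. In the ring of all functions from a finite set to a field, an ideal consists of all functions vanishing on the common zero set of its generators. The linear forms defining $A$ have common zero set $\C$, so $A$ is the ring of functions on $\C$. Likewise, $\mathfrak b_a$ consists of the functions on $\C$ vanishing at all codewords of weight less than $a$. Hence $\dim\mathfrak b_a$ is the number of codewords of weight at least $a$.
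\end{proof}

\begin{rem}
In \cite[Theorem 3.7]{GaTo} the quotient $\mathfrak b_a/\mathfrak b_{a+1}$ has index $n-a$, and $n-d$ is described as the $\alpha$-invariant of the positive part. With that indexing, Proposition \ref{prop:binary} shows that $n-d$ is the \emph{largest} index below $n$ with a nonzero component, and the statement should be read in this way. It need not be the smallest positive one: the code $\{000,100,011,111\}$ has $n-d=2$ and a nonzero component of index $1$.
\end{rem}

\begin{thebibliography}{BuToXi}

\bibitem[ArPo]{ArPo} F. Ardila and A. Postnikov, \emph{Combinatorics and geometry of power ideals}, Trans. Amer. Math. Soc. \textbf{362} (2010), 4357--4384; arXiv:0809.2143.

\bibitem[Be]{Be} A. Berget, \emph{Products of linear forms and Tutte polynomials}, European J. Combin. \textbf{31} (2010), 1924--1935; arXiv:0906.4774.

\bibitem[BoHoRi]{BoHoRi} C. de Boor, K. H\"ollig and S. Riemenschneider, \emph{Box Splines}, Springer, New York, 1993.

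\bibitem[BuToXi]{BuToXi} R. Burity, \c{S}. O. Toh\v{a}neanu and Y. Xie, \emph{Ideals generated by $a$-fold products of linear forms have linear graded free resolution}, arXiv:2004.07430.

\bibitem[DePe]{DePe} M. De Boer and R. Pellikaan, \emph{Gr\"obner bases for codes}, in: Some Tapas of Computer Algebra, Springer, Berlin, 1999, 237--259.

\bibitem[GaTo]{GaTo} M. Garrousian and \c{S}. O. Toh\v{a}neanu, \emph{Minimum distance of linear codes and the $\alpha$-invariant}, arXiv:1507.03286.

\bibitem[To1]{To1} \c{S}. O. Toh\v{a}neanu, \emph{On the De Boer--Pellikaan method for computing minimum distance}, J. Symbolic Comput. \textbf{45} (2010), 965--974.

\bibitem[To2]{To2} \c{S}. O. Toh\v{a}neanu, \emph{On some ideals with linear free resolutions}, arXiv:1906.02422.

\end{thebibliography}

\end{document}
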